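# A Pigeonhole Proof that the k-Gonal Inequalities Define a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-gonal inequalities are an infinite family of valid inequalities for the max-cut problem. Letchford and Sørensen showed that they define a polytope, by a reduction to the theorem that the hypermetric cone is polyhedral. We give a short direct proof, which needs only the pigeonhole principle and the expansion of a quadratic form. On $n$ vertices, it shows that the inequalities with $k\le 2(2n)^n+1$ imply all the others. The same argument proves that the hypermetric cone is polyhedral. With Minkowski's theorem in place of the pigeonhole principle, it also shows that, for $n\ge3$, an integer vector whose inequality induces a facet of the polytope has entries of absolute value at most $n!/2^{n-1}$.

**Keywords:** Polyhedral combinatorics, max-cut problem, hypermetric inequalities.

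## 1 Introduction

Let $n\ge2$, let $V_n=\{1,\dots,n\}$, and let $E_n$ be the edge set of the complete graph on $V_n$. For $a\in\mathbb R^n$, write $\sigma(a)=\sum_i a_i$ and $\|a\|=\sum_i|a_i|$. Call an integer vector $a$ *odd* if $\sigma(a)$ is odd. The *$k$-gonal*, or *rounded psd*, inequalities are

$$\sum_{\{i,j\}\in E_n}a_ia_jy_{ij}\le\lfloor\sigma(a)^2/4\rfloor\qquad(a\in\mathbb Z^n \text{ odd}),\tag{1}$$

where $k=\|a\|$. We denote their solution set in $\mathbb R^{E_n}$ by $G_n$. It is a relaxation of the cut polytope, and has been computed for $n\le8$ by Deza & Dutour Sikirić [9]. The inequalities with $\sigma(a)=1$ are the *hypermetric* inequalities, and their solution set is the *hypermetric cone* (see Deza & Laurent [11]).

Avis & Umemoto [3] asked whether $G_n$ is a polytope. Letchford & Sørensen [13, Proposition 19] proved that it is, by expressing $G_n$ as a projection of an affine section of the hypermetric cone on $n+1$ points. Finiteness then comes from the theorem of Deza, Grishukhin & Laurent [10] that this cone is polyhedral.

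The difficulty lies in that theorem. The proofs of it known to us rest on the correspondence, due to Assouad [1], between hypermetrics and Delaunay polytopes of lattices. The proof in [10] uses the finiteness of the number of types of such polytopes. Avis & Grishukhin [2] and Lovász (see [11, pp. 201–205]) instead bound the coefficients of the facets, and Lovász's proof is the simplest that we know. On this route, one realises a hypermetric by points on a sphere, and shows that these points generate a lattice with no point inside the sphere. One then attaches a Delaunay polytope to each facet, expresses the coefficients as ratios of simplex volumes, and bounds those volumes.

Here we work with (1) directly, and need neither the reduction nor any of these steps. Given a long odd vector $a$, we find a vector $z\in2\mathbb Z^n$ close to the segment from $0$ to $a$, and away from its ends. The inequality for $a$ then follows from the inequalities for the shorter vectors $a-z$ and $e_i\pm z$, where $e_1,\dots,e_n$ are the unit vectors.

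The vector $z$ is found by Dirichlet's classical pigeonhole argument. Diophantine approximation has been used before to prove that Chvátal–Gomory closures of compact convex sets are polyhedral (see Dadush, Dey & Vielma [7], Braun & Pokutta [5] and, for bounded spectrahedra, de Meijer & Sotirov [8]). Those results concern the family of all Chvátal–Gomory cuts, and do not by themselves give finiteness for a subfamily such as (1).

The whole proof is in Sect. 2. The later sections contain by-products: Sect. 3 treats the hypermetric cone and a relaxation of the boolean quadric polytope, and Sect. 4 bounds the vectors that give facets of $G_n$.

## 2 A Finite Description

We use the standard matrix form of the inequalities (e.g., Laurent & Poljak [12]). Given $y\in\mathbb R^{E_n}$, let $X$ be the symmetric matrix with $X_{ii}=1$ and $X_{ij}=1-2y_{ij}$ for $i\ne j$, and put

$$q(a)=a^TXa=\sigma(a)^2-4\sum_{\{i,j\}\in E_n}a_ia_jy_{ij}.$$

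For odd $a$, the right-hand side of (1) equals $(\sigma(a)^2-1)/4$, so (1) says exactly that $q(a)\ge1$. We do not assume that $X$ is positive semidefinite.

**Proposition 1.** *Let $N=(2n)^n$. The inequalities (1) with $\|a\|\le2N+1$ imply all of the inequalities (1), and $G_n$ is a polytope.*

*Proof.* Suppose that $y$ satisfies the inequalities with $\|a\|\le2N+1$. We prove that $q(a)\ge1$ for every odd $a$, by induction on $k=\|a\|$. We may assume that $k\ge2N+2$.

Divide $[0,1)^n$ into $N$ half-open cubes of side $1/(2n)$. Two of the $N+1$ points $(j/k)a$, for $j=0,\dots,N$, fall into the same cube when reduced modulo $\mathbb Z^n$. Subtracting them gives an integer $m$ with $1\le m\le N$ and a vector $w\in\mathbb Z^n$ with $\|w-(m/k)a\|<1/2$. Setting $z=2w$ and $t=2m/k$, we can write

$$z=ta+r,\qquad \|r\|<1,\qquad 2\le tk\le k-2.\tag{2}$$

The vectors $a-z$ and $e_i\pm z$ are odd. They are also shorter than $a$, since

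$$\|a-z\|<(1-t)k+1<k,\qquad \|e_i\pm z\|<tk+2\le k.$$

By induction, $q(a-z)\ge1$ and $q(e_i\pm z)\ge1$. As $q(e_i\pm z)=1\pm2(Xz)_i+q(z)$, the latter inequalities say that

$$2\,|(Xz)_i|\le q(z)\qquad(i\in V_n).\tag{3}$$

Hence $q(z)\ge0$ and $2r^TXz\le\|r\|\,q(z)$. Using $ta=z-r$, we obtain

$$t\,\bigl(q(a)-q(a-z)\bigr)=2(z-r)^TXz-t\,q(z)\ \ge\ (2-t-\|r\|)\,q(z).\tag{4}$$

Since $0<t<1$ and $\|r\|<1$, it follows that $q(a)\ge q(a-z)\ge1$. This completes the induction.

Thus $G_n$ is defined by finitely many inequalities. It is bounded, because the inequalities $q(e_i\pm2e_j)=5\pm4X_{ij}\ge1$, for $i\neq j$, give $0\le y_{ij}\le1$. ∎

The induction step can be seen in a small case.

*Example 1.* For $a=(3,3,1)$, the conditions (2) hold with $z=(2,2,0)$ and $t=2/3$. This 7-gonal inequality is therefore implied by shorter ones. Explicitly, with $f=q-1$,

$$f(3,3,1)=f(1,1,1)+\tfrac32\,f(2,2,1)+\tfrac12\,f(-2,-2,1).$$

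## 3 Related Polyhedra

### 3.1 The Hypermetric Cone

If the induction step starts from a hypermetric inequality, it uses only hypermetric inequalities. We therefore recover the theorem of [10].

**Proposition 2.** *The hypermetric inequalities with $\|a\|\le2(2n)^n+1$ imply all hypermetric inequalities. In particular, the hypermetric cone is polyhedral.*

*Proof.* Carry out the induction of Proposition 1 over the integer vectors with $\sigma(a)=1$. By (2), we have $|\sigma(z)|\le t+\|r\|<2$. Since $\sigma(z)$ is an even integer, it is zero. So $a-z$ and $e_i\pm z$ have coordinate sum 1, and the induction hypothesis applies to them. Then (3) and (4) give $q(a)\ge1$ as before. ∎

### 3.2 A Relaxation of the Boolean Quadric Polytope

The counterparts of (1) for the boolean quadric polytope are the following inequalities in $(x,y)\in\mathbb R^{V_n\cup E_n}$ (see Boros & Hammer [4]):

$$\sum_{i\in V_n}a_i(2b+a_i-1)x_i+2\sum_{\{i,j\}\in E_n}a_ia_jy_{ij}\ge b(1-b)\qquad(a\in\mathbb Z^n,\ b\in\mathbb Z).\tag{5}$$

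Letchford & Sørensen [13] note that their theorem holds for this family too. It follows from Proposition 1 by the usual covariance mapping [11].

**Corollary 1.** *The inequalities (5) define a polytope.*

*Proof.* Define a linear bijection $(x,y)\mapsto y'\in\mathbb R^{E_{n+1}}$ by $y'_{i,n+1}=x_i$ for $i\in V_n$ and $y'_{ij}=x_i+x_j-2y_{ij}$ for $\{i,j\}\in E_n$. As $(a,b)$ ranges over $\mathbb Z^n\times\mathbb Z$, the vector $c=(a,\,1-2b-\sigma(a))$ ranges over all odd vectors in $\mathbb Z^{n+1}$. On substitution, $\sum_{\{i,j\}\in E_{n+1}}c_ic_jy'_{ij}$ becomes the negative of the left-hand side of (5), while $\lfloor\sigma(c)^2/4\rfloor=b(b-1)$. So the bijection maps the solution set of (5) onto $G_{n+1}$. ∎

## 4 Facet-Inducing Inequalities

The bound in Proposition 1 was chosen to keep the proof short. A better one comes from Minkowski's convex body theorem (see Cassels [6]): if $L$ is a full-rank lattice in $\mathbb R^n$, then every convex set that is symmetric about the origin and has volume greater than $2^n\det L$ contains a non-zero point of $L$. The idea of reading a coefficient as a volume is taken from the proofs of Avis & Grishukhin and Lovász.

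**Proposition 3.** *For $n\ge3$, every odd vector $a$ whose inequality induces a facet of $G_n$ satisfies $\max_i|a_i|\le n!/2^{n-1}$. The inequalities (1) that satisfy this bound define $G_n$.*

*Proof.* When $y$ is close to $(\frac12,\dots,\frac12)$, the matrix $X-\frac12I$ is positive semidefinite. Then $q(a)\ge a^Ta/2\ge1$ for all odd $a$ other than the vectors $\pm e_i$, for which $q(a)=1$. So the polytope $G_n$ is full-dimensional, and is defined by the facet-inducing inequalities among (1). It remains to prove the first statement.

Let $a$ be odd, with $|a_p|>n!/2^{n-1}$ for some $p$. The set

$$C=\{\,ta+r:\ t\in\mathbb R,\ r\in\mathbb R^n,\ r_p=0,\ |t|+\|r\|<2\,\}$$

is the image of an open $\ell_1$-ball of radius 2 under a linear map of determinant $\pm a_p$. Its volume is therefore $4^n|a_p|/n!>2^{n+1}$. The integer vectors with even coordinate sum form a lattice of determinant 2, so $C$ contains such a vector $z=ta+r\ne0$. Replacing $z$ by $-z$ if necessary, we may assume that $t\ge0$.

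Now let $y\in G_n$ satisfy $q(a)=1$. The vectors $e_i\pm z$ are odd, so (3) holds, and hence so does (4). The left-hand side of (4) is at most zero, because $a-z$ is odd. Since $2-t-\|r\|>0$, we get $q(z)\le0$, and (3) gives $Xz=0$.

Choose $j$ with $z_j\ne0$. The $n-1$ equations $(Xz)_i=0$, for $i\ne j$, are independent affine equations in $y$, since $y_{ij}$ occurs in the $i$th of them and in no other. So the face induced by $a$ is empty or has codimension at least $n-1\ge2$, and is not a facet. ∎

For comparison, Lovász's bound for the hypermetric cone on $n+1$ points, which is the cone used in [13], is $2^nn!/\binom{2n}{n}$. This is asymptotic to $\sqrt{\pi n}\;n!/2^n$, whereas the bound of Proposition 3 for $G_n$ is $2\,n!/2^n$.
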